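# A Dichotomy for Coalgebraic Dynamic Logics with Kleisli Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hansen and Kupke obtain a dynamic logic from a monad on Set with joins and a monotone, diamond-like predicate lifting whose transpose is a monad morphism. Iteration is the join of the finite Kleisli powers, and their completeness theorem assumes that Kleisli composition left-distributes over joins. We drop this assumption and classify the resulting logics, for the language with composition, choice, tests and iteration. The logic is recursively axiomatisable exactly when the modality preserves binary unions, and it is then ExpTime-complete. If the modality also preserves the empty set, the logic is either PDL or the logic of the filter monad. For the latter we give a finitary complete calculus that uses auxiliary exponent variables. If the modality does not preserve binary unions, the logic is $\Pi^1_1$-hard when the modality preserves unions of increasing sequences, and many-one equivalent to $\emptyset^{(\omega^\omega)}$ otherwise. The last case includes the monotone neighbourhood monad, so Kleisli iteration does not yield dual-free Game Logic.

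## 1 Introduction

Propositional Dynamic Logic (PDL) [4] and Game Logic [19] have the same ingredients: a modality, a way to compose actions, and an operator that repeats an action. Hansen, Kupke and Leal [7] placed the first two in a framework where a monad $T$ determines the type of the actions. Hansen and Kupke [6] added iteration, defined as the join of the finite Kleisli powers of an action. They proved the usual axioms weakly complete when Kleisli composition left-distributes over joins. Their aim was a completeness theory parametric in $T$, and they proposed the filter monad as the next instance.

The distributive law turns out to be very restrictive. For the regular program operations it forces the logic to be PDL. It fails for the filter monad and, contrary to a claim in [6], for the monotone neighbourhood monad. The semantics makes sense without it, so the underlying question remains: for which monads can Kleisli iteration be axiomatised?

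Our main result, Theorem 5.1, answers this question for the language with composition, choice, tests and iteration. It covers every monad with joins and a monotone, diamond-like predicate lifting whose transpose is a monad morphism. Call the modality *additive* if it preserves binary unions, and *continuous* if it preserves unions of increasing sequences. The validity problem is then as follows.

| | continuous | not continuous |
|---|---|---|
| **additive** | ExpTime-complete (e.g. powerset monad) | ExpTime-complete (e.g. filter monad) |
| **not additive** | $\Pi^1_1$-hard | many-one equivalent to $\emptyset^{(\omega^\omega)}$ (e.g. monotone neighbourhood monad) |

The filter monad does give a new decidable dynamic logic. In it, $\langle\alpha^*\rangle\varphi$ need not be a fixpoint, and the finite model property fails. We axiomatise it by an induction rule whose invariant may mention the number of rounds, and we decide it using the limitedness problem for distance automata. In the non-additive case we show that a single conjunctive step lets formulas pass exact iteration counts to one another, which is enough to simulate counter machines.

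The difference between iterating $\omega$ times and taking a fixpoint is familiar from common knowledge [3, 12, 14]. For games, Platzer [20] discusses the first reading as an "advance notice" semantics. Calculi with $\omega$-rules are known to be complete for neighbourhood semantics [25], but we know of no earlier finitary calculus or decision procedure for the filter case. The recent many-valued framework of Hansen and Poiger [8] leaves completeness with iteration to future work.

Several of our tools have precedents. Our hierarchical counters resemble those of the countdown $\mu$-calculus [15], which is interpreted over Kripke models. The induction rule is modelled on the convergence rule of first-order dynamic logic [9]. The machine simulation draws on the undecidability of non-regular PDL [10] and on defender's forcing [13]. The level $\omega^\omega$ also occurs for infinitary action logic with multiplexing [17, 22], and our upper bound uses a similar ordinal rank.

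## 2 Coalgebraic Dynamic Logic

### 2.1 Dynamic monads and their models

Let $\mathcal MX$ be the set of upward closed families of subsets of $X$. For a monad $T$ and $f\colon X\to TY$, write $f^\dagger=\mu_Y\circ Tf$. Kleisli composition is $f*g=g^\dagger\circ f$.

**Definition 2.1 (Dynamic monad).** A *dynamic monad* is a monad $T$ on Set with a complete join-semilattice structure on each $TX$ and a monotone, diamond-like predicate lifting $\lambda$ whose transpose is a monad morphism into the neighbourhood monad. Writing $N_\xi=\{U\subseteq X\mid \xi\in\lambda_X(U)\}$ for $\xi\in TX$, this means that $N_\xi\in\mathcal MX$ and
$$N_{\eta(x)}=\{U\mid x\in U\},\qquad N_{\bigvee_i\xi_i}=\bigcup_iN_{\xi_i},\qquad V\in N_{f^\dagger(\xi)}\iff\{x\mid V\in N_{f(x)}\}\in N_\xi.\tag{1}$$

These are the standing assumptions of [6] on $T$ and $\lambda$, without left distributivity. We write $\bot$ for the empty join.

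Formulas and programs are built from countably many letters $p$ and atomic actions $a$:
$$\varphi::=p\mid\bot\mid\neg\varphi\mid\varphi\wedge\varphi\mid\langle\alpha\rangle\varphi,\qquad\alpha::=a\mid\alpha;\alpha\mid\alpha\cup\alpha\mid\alpha^*\mid\varphi?$$
We write $\alpha^n$ for $n$-fold composition, with $\alpha^0=\top?$, and sometimes omit semicolons.

**Definition 2.2 (Dynamic semantics [6]).** A *$T$-model* consists of a set $X$, a valuation, and maps $\gamma(a)\colon X\to TX$. Composition of programs is interpreted by $*$, choice by the pointwise join, and $\alpha^*$ by the join of the finite Kleisli powers of $\gamma(\alpha)$. The test $\varphi?$ sends $x$ to $\eta(x)$ if $\varphi$ holds at $x$, and to $\bot$ otherwise. The formula $\langle\alpha\rangle\varphi$ holds at $x$ if the truth set of $\varphi$ belongs to $N_{\gamma(\alpha)(x)}$. The set of formulas valid in all $T$-models is $\mathrm{Log}(T)$.

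In a fixed model we identify formulas with their truth sets and put $\langle\alpha\rangle U=\{x\mid U\in N_{\gamma(\alpha)(x)}\}$. By (1),
$$\langle\alpha;\beta\rangle U=\langle\alpha\rangle\langle\beta\rangle U,\quad\langle\alpha\cup\beta\rangle U=\langle\alpha\rangle U\cup\langle\beta\rangle U,\quad\langle\varphi?\rangle U=\varphi\cap U,\quad\langle\alpha^*\rangle U=\bigcup_{n<\omega}\langle\alpha\rangle^nU.$$
So only the families $N_{\gamma(a)(x)}$ matter. A *neighbourhood model* assigns an arbitrary family in $\mathcal MX$ to each point and atomic action, and is evaluated by these equations. We regard it as a $T$-model if all its families have the form $N_\xi$. Taking joins of units shows that every Kripke model is a $T$-model.

### 2.2 Three properties of the modality

**Definition 2.3 (Strict, additive, continuous).** A family $N\in\mathcal MX$ is

- *strict* if $\emptyset\notin N$;
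- *additive* if $U\cup V\in N$ implies $U\in N$ or $V\in N$;
- *continuous* if, for all $U_0\subseteq U_1\subseteq\cdots$ with $\bigcup_nU_n\in N$, some $U_n$ is in $N$.

A model has one of these properties if all its families do. A dynamic monad has it if every $N_\xi$ with $\xi\in TX$ and $X\ne\emptyset$ does.

In a model, each property passes from atomic actions to all programs.

**Example 2.4.** The powerset monad $\mathcal P$ with the Kripke diamond has all three properties.

For the filter monad $\mathcal F$ we allow the improper filter, take intersection as join, and put $N_F=\{U\mid X\setminus U\notin F\}$. These families are exactly the strict additive ones, and they need not be continuous. We call strict additive models *filter models*.

The monad $\mathcal M$, with union as join, has none of the properties. Its submonad $\mathcal M_{\rm fin}$ of families generated by finite sets is continuous but not additive.

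**Lemma 2.5.** Let $T$ be a dynamic monad.

1. If $T$ is not strict, then for every $X$ the family $\mathcal PX$ has the form $N_\xi$.
2. If $T$ is not additive, then $\{U\mid F\subseteq U\}$ has the form $N_\xi$ for every finite nonempty $F\subseteq X$.
3. If $T$ is not continuous, there is $\ell\in T\mathbb N$ such that $N_\ell$ contains $\mathbb N$ and no finite set.

**Proof.** In each case we apply a map $f^\dagger$ to a witness $\xi$ and use (1). For item 1, let $f$ be constantly $\bot$.

For item 2, let $U\cup V\in N_\xi$ and $U,V\notin N_\xi$. Given $\xi_1,\xi_2$, let $f$ be $\xi_1$ on $U$, $\xi_2$ on $V\setminus U$, and $\bot$ elsewhere. Then $N_{f^\dagger(\xi)}=N_{\xi_1}\cap N_{\xi_2}$. Now intersect the families $N_{\eta(x)}$ for $x\in F$.

For item 3, let $(U_n)$ witness the failure of continuity. Put $f(x)=\eta(\min\{n\mid x\in U_n\})$ on $\bigcup_nU_n$, and $f(x)=\bot$ elsewhere. ∎

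**Proposition 2.6 (Transfer).** Suppose $T$ is not continuous. Then $\mathrm{Log}(T)$ is the logic of all neighbourhood models that are strict if $T$ is strict, and additive if $T$ is additive.

**Proof.** Every $T$-model is of this kind. Conversely, take such a model. It has countably many truth sets, and they are closed under each $\langle\alpha\rangle$. It therefore suffices to find, for each of its families $N$, some $N_\xi$ that contains the same truth sets as $N$. An induction on formulas and programs then shows that the resulting $T$-model has the same truth sets.

If $\emptyset\in N$, use Lemma 2.5(1). Otherwise let $V_0,V_1,\dots$ list the truth sets outside $N$, possibly with repetitions. Fix a truth set $U\in N$. For each $k$ there is $\xi_k$ such that $N_{\xi_k}$ contains $U$ and none of $V_0,\dots,V_k$:

- If $T$ is additive, take $\xi_k=\eta(x)$ with $x\in U\setminus(V_0\cup\dots\cup V_k)$.
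- If not, choose $x_i\in U\setminus V_i$ and apply Lemma 2.5(2) to $\{x_0,\dots,x_k\}$.

Let $f(k)=\xi_k$ and $\xi_U=f^\dagger(\ell)$, with $\ell$ from Lemma 2.5(3). Then $N_{\xi_U}$ contains $U$ and no $V_i$. Take $\xi=\bigvee_U\xi_U$. ∎

**Proposition 2.7.** If $T$ is strict, additive and continuous, then $\mathrm{Log}(T)$ is PDL. This is the case whenever $f*\bigvee_ig_i=\bigvee_if*g_i$ holds for all $f,g_i\colon X\to TX$.

**Proof.** Every $\langle\alpha\rangle$ preserves countable unions, so $\langle\alpha^*\rangle U$ is the least fixpoint of $V\mapsto U\cup\langle\alpha\rangle V$. Hence the axioms of PDL are sound for $T$-models. They are complete for Kripke models [16], which are $T$-models.

For the second claim, let $f$ be constantly $\xi$, and let $g_i$ be $\eta$ on $U_i$ and $\bot$ elsewhere. Evaluating both sides at the set $X$ shows that $\bigcup_iU_i\in N_\xi$ iff some $U_i\in N_\xi$. ∎

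**Remark 2.8.** The unfolding axiom $\langle a^*\rangle p\leftrightarrow p\vee\langle a\rangle\langle a^*\rangle p$ is unsound for both $\mathcal F$ and $\mathcal M$.

For $\mathcal F$, take $\mathbb N$ with edges $n+1\to n$, and let $p$ hold only at $0$. Add a point $x$ whose family consists of the sets containing infinitely many numbers. For $\mathcal M$, take three points $x,y,z$ with $p$ true only at $z$. Give $x$ the supersets of $\{y,z\}$, give $y$ the supersets of $\{z\}$, and give $z$ the empty family. In both models, $x$ satisfies $\langle a\rangle\langle a^*\rangle p$ but not $\langle a^*\rangle p$.

In particular, $\mathcal M$ is not left-quantalic, contrary to [6, Example 2.3]. The argument for [6, Lemma 2.2] gives distributivity in the other argument of $*$. Parts (ii) and (iii) of [6, Corollary 3.18] also fail for the iteration defined there. Indeed, $\langle a^*\rangle p\to p\vee\langle a^*\rangle\langle a\rangle p$ is valid. It is not derivable in that calculus, because the calculus is sound for least fixpoint iteration, and under that reading the three-point model refutes the formula. Parikh's theorem on dual-free Game Logic [19] concerns least fixpoints and is unaffected.

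### 2.3 Winning immediately

It will be convenient to have a program $\mathsf{win}$ with $\langle\mathsf{win}\rangle U=X$ for all $U$. We show how to eliminate it, and non-strictness with it.

Take a fresh letter $z$ and a fresh action $b$, and put $\mathsf{won}=z\vee\neg\langle b\rangle z$. Define a translation $(-)^\circ$ by
$$p^\circ=p\vee\mathsf{won},\quad\bot^\circ=\mathsf{won},\quad(\neg\varphi)^\circ=\neg\varphi^\circ\vee\mathsf{won},\quad a^\circ=a\cup\mathsf{won}?,\quad\mathsf{win}^\circ=b\cup\mathsf{won}?,$$
commuting with all other constructs.

For a model $\mathfrak M$ on $X$, let $W$ be the truth set of $\mathsf{won}$. Let $\mathfrak M^-$ be the model on $X\setminus W$ with the restricted valuation and $\langle a\rangle^-U=\langle a\rangle(U\cup W)\setminus W$.

For a model $\mathfrak N$ on $Y$, define $\mathfrak N^+$ on $Y\cup\{\star\}$ as follows. The letter $z$ holds only at $\star$, and every point has $\star$ as its only $b$-successor. For other actions, $\star$ has the empty family. A family $N$ of $\mathfrak N$ becomes $\{U\mid U\cap Y\in N\}$ if it is strict, and $\{U\mid\star\in U\}$ otherwise.

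**Lemma 2.9.** The formula $\varphi^\circ$ is valid in $\mathfrak M$ iff $\varphi$ is valid in $\mathfrak M^-$. It is valid in $\mathfrak N^+$ iff $\varphi$ is valid in $\mathfrak N$. Both constructions preserve additivity and continuity, and $\mathfrak N^+$ is strict.

**Proof.** By simultaneous induction, $[\![\varphi^\circ]\!]=[\![\varphi]\!]^-\cup W$ and $\langle\alpha^\circ\rangle(U\cup W)=\langle\alpha\rangle^-U\cup W$. For $\mathsf{win}$, note that $\langle b\rangle W\cup W=X$. The model $(\mathfrak N^+)^-$ agrees with $\mathfrak N$ except on $z$ and $b$. The remaining claims follow directly from the definitions. ∎

## 3 Weak Completeness for the Filter Monad

We first give the calculus. We then associate with each formula a finite combinatorial problem, and show that it characterises both consistency and satisfiability.

### 3.1 The calculus

An *exponent* is a linear form $k_0+k_1\mathbf n_1+\dots+k_r\mathbf n_r$ in variables $\mathbf n_i$, with coefficients in $\mathbb N$. The set $\mathbb E$ of exponents is ordered coefficientwise. It is directed and contains $\mathbb N$.

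We add programs $\alpha^{\le\tau}$ for $\tau\in\mathbb E$. Under an assignment that gives $\tau$ the value $n$, this program denotes $(\top?\cup\alpha)^n$. In a filter model, $\langle\alpha^{\le n}\rangle U=\bigcup_{j\le n}\langle\alpha\rangle^jU$.

**Definition 3.1 (The calculus $\mathcal L_{\mathcal F}$).** The axioms are the propositional tautologies and the schemes
$$\begin{array}{ll}
\neg\langle\alpha\rangle\bot, & \langle\alpha\rangle(\varphi\vee\psi)\to\langle\alpha\rangle\varphi\vee\langle\alpha\rangle\psi,\\
\langle\alpha;\beta\rangle\varphi\leftrightarrow\langle\alpha\rangle\langle\beta\rangle\varphi, & \langle\alpha\cup\beta\rangle\varphi\leftrightarrow\langle\alpha\rangle\varphi\vee\langle\beta\rangle\varphi,\\
\langle\psi?\rangle\varphi\leftrightarrow\psi\wedge\varphi, & \langle\alpha^{\le\tau+\tau'}\rangle\varphi\leftrightarrow\langle\alpha^{\le\tau}\rangle\langle\alpha^{\le\tau'}\rangle\varphi,\\
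\langle\alpha^{\le0}\rangle\varphi\leftrightarrow\varphi, & \langle\alpha^{\le1}\rangle\varphi\leftrightarrow\varphi\vee\langle\alpha\rangle\varphi,\\
\varphi\to\langle\alpha^{\le\tau}\rangle\varphi, & \langle\alpha^{\le\tau}\rangle\varphi\to\langle\alpha^*\rangle\varphi.
\end{array}$$
The rules are modus ponens, monotonicity (from $\varphi\to\psi$ infer $\langle\alpha\rangle\varphi\to\langle\alpha\rangle\psi$), and *counted induction*:
$$\frac{\varphi\to\Gamma(0)\qquad\langle\alpha\rangle\Gamma(\mathbf n)\to\Gamma(\mathbf n+1)\qquad\Gamma(\mathbf n)\to\psi}{\langle\alpha^*\rangle\varphi\to\psi}\qquad(\mathbf n\text{ not in }\alpha,\varphi,\psi).$$

Every theorem is valid in all filter models under all assignments. For the last rule, induction on $j$ gives $\langle\alpha\rangle^j\varphi\subseteq\Gamma(j)\subseteq\psi$. Note also that $\vdash\langle\alpha^{\le\tau}\rangle\varphi\to\langle\alpha^{\le\tau'}\rangle\varphi$ whenever $\tau\le\tau'$.

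### 3.2 Positions and counters

Fix a formula $\psi$ without exponents. Let $\Phi$ be its set of subformulas, including those inside tests, and let $D\ge1$ bound its nesting depth of stars.

A *type* is a set $t\subseteq\Phi$ that respects the Boolean connectives. As a formula, $t$ denotes the conjunction of its members and the negations of its non-members. The disjunction of all types is a tautology.

Let $\langle\alpha\rangle\varphi\in\Phi$. Consider the occurrences $\gamma$ of subprograms of $\alpha$, not looking inside tests. Let $d(\gamma)$ be the number of stars properly above $\gamma$. For $\vec n\in\mathbb E^D$, define the *continuation* $\kappa_\gamma(\vec n)$ from the root downwards:

- $\kappa_\alpha=\varphi$.
- If $\gamma=\gamma_1\cup\gamma_2$, then $\kappa_{\gamma_1}=\kappa_{\gamma_2}=\kappa_\gamma$.
- If $\gamma=\gamma_1;\gamma_2$, then $\kappa_{\gamma_2}=\kappa_\gamma$ and $\kappa_{\gamma_1}=\langle\gamma_2\rangle\kappa_\gamma$.
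- If $\gamma=\beta^*$, then $\kappa_\beta=\langle\beta^{\le n_{d(\beta)}}\rangle\kappa_\gamma$.

The formula $\kappa_\gamma(\vec n)$ depends only on $n_1,\dots,n_{d(\gamma)}$ and is provably monotone in them.

An occurrence $q$ of an atomic action $a_q$ is a *position*. Let $Q_0$ be the disjoint union of the sets of positions of all modal formulas in $\Phi$, and let $Q=Q_0\cup\{\iota,\mathsf{err}\}$. A *configuration* is a pair $(q,\vec n)\in Q\times\mathbb E^D$. It stands for the formula $q(\vec n)=\kappa_q(\vec n)$, where $\iota(\vec n)=\bot$ and $\mathsf{err}(\vec n)=\top$.

**Definition 3.2 (Tables).** A *priority* is a number $c\in\{1,\dots,2D+1\}$. Write $\vec n\to_c\vec m$ if $m_i\le n_i$ whenever $2i<c$, and $m_i+1\le n_i$ when $2i=c$. Counters with $2i>c$ are unconstrained, and we say that they are *reset*. For $K\ge1$, write $\vec n\to_c^K\vec m$ if in addition all $n_i\ge K$, and $m_i+K\le n_i$ when $2i=c$.

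A *table* is a set $R$ of triples $(p,c,q)$ with $p,q\in Q$ and $c$ a priority. For a set $S$ of configurations, put
$$R[S]=\{(q,\vec m)\mid(p,\vec n)\in S,\ (p,c,q)\in R,\ \vec n\to_c\vec m\},$$
and define $R[S]_K$ in the same way using $\to_c^K$. The product $RR'$ consists of the triples $(p,\min(c,c'),r)$ with $(p,c,q)\in R$ and $(q,c',r)\in R'$. Its unit is $I=\{(q,2D+1,q)\mid q\in Q\}$.

We have
$$R'[R[S]]\subseteq(RR')[S],\qquad(RR')[S]_{2K}\subseteq R'[R[S]_K]_K.\tag{2}$$
The first inclusion is immediate. For the second, suppose $\vec n\to^{2K}_{\min(c,c')}\vec k$. Put $m_i=n_i$, $n_i-K$ or $k_i+K$ according as $2i<c$, $2i=c$ or $2i>c$. Then $\vec n\to_c^K\vec m\to_{c'}^K\vec k$.

For each type $t$ we now use Glushkov's construction [5].

- A position $q$ is not nullable, and $\mathrm{first}(q)=\mathrm{last}(q)=\{q\}$.
- A test $\theta?$ is nullable iff $\theta\in t$. Its first and last sets are empty.
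- A choice is nullable if either part is. Its first and last sets are the unions of those of its parts.
- The program $\gamma_1;\gamma_2$ is nullable if both parts are. Its first set is $\mathrm{first}(\gamma_1)$, together with $\mathrm{first}(\gamma_2)$ if $\gamma_1$ is nullable. Its last set is defined symmetrically.
- The program $\beta^*$ is nullable and has the first and last sets of $\beta$.

If $\langle\alpha\rangle\varphi\in\Phi$ and $\varphi\in t$, we call the positions in $\mathrm{last}(\alpha)$ *$t$-final*. If moreover $\alpha$ is nullable, we call $\langle\alpha\rangle\varphi$ *$t$-immediate*.

The table $\Delta_{t,a}$ contains $(\iota,2D+1,\iota)$, $(\mathsf{err},2D+1,\mathsf{err})$, and the following triples with $a_r=a$:

- **(T1)** $(q,\,2d(\gamma)+1,\,r)$ for $\gamma=\gamma_1;\gamma_2$, $q\in\mathrm{last}(\gamma_1)$ and $r\in\mathrm{first}(\gamma_2)$.
- **(T2)** $(q,\,2d(\beta),\,r)$ for an occurrence $\beta^*$, $q\in\mathrm{last}(\beta)$ and $r\in\mathrm{first}(\beta)$.
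- **(T3)** $(\iota,1,r)$ for $\langle\alpha\rangle\varphi\in\Phi\setminus t$ and $r\in\mathrm{first}(\alpha)$.

**Lemma 3.3 (Expansion).** Let $t$ be a type, $\chi=\langle\alpha\rangle\varphi\in\Phi$, and $q$ a position of $\chi$.

1. For all configurations $s$ and $s'\in\Delta_{t,a}[\{s\}]$ we have $\vdash t\wedge\langle a\rangle s'\to s$. If $q$ is $t$-final, then $\vdash t\to q(\vec n)$. If $\chi$ is $t$-immediate, then $\vdash t\to\chi$.
2. Consider only counter values in $\mathbb N$. Let $x$ be a point of a filter model at which $\varphi$ and the tests of $\alpha$ have the truth values given by $t$. If $\chi$ holds at $x$ and is not $t$-immediate, then some $\langle a_r\rangle r(\vec m)$ with $r\in\mathrm{first}(\alpha)$ holds at $x$. If $q(\vec n)$ holds at $x$ and $q$ is not $t$-final, then some $\langle a\rangle s'$ with $s'\in\Delta_{t,a}[\{(q,\vec n)\}]$ holds at $x$.
3. There is no infinite sequence of configurations in $Q_0\times\mathbb N^D$ linked by transitions of the tables $\Delta_{t,a}$, even if $t$ and $a$ vary.

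**Proof.** Say that a formula *expands* to a family of formulas if two conditions hold. First, each member provably implies it, given $t$. Second, for natural counter values, its truth at $x$ implies the truth of some member with natural counter values. We prove by induction on $\gamma$:

> (E) $\langle\gamma\rangle\kappa_\gamma(\vec n)$ expands to the formulas $\langle a_r\rangle r(\vec m)$ with $r\in\mathrm{first}(\gamma)$ and $m_i\le n_i$ for $i\le d(\gamma)$, together with $\kappa_\gamma(\vec n)$ if $\gamma$ is nullable.

The cases other than star follow from the reduction axioms and monotonicity. Let $\gamma=\beta^*$ and $l=d(\beta)$. We first show:

> (E′) $\kappa_\beta(\vec n)$ expands to $\kappa_\gamma(\vec n)$ and the formulas $\langle a_r\rangle r(\vec m)$ with $r\in\mathrm{first}(\beta)$ and $\vec n\to_{2l}\vec m$.

Given $t$, such a formula $\langle a_r\rangle r(\vec m)$ implies $\langle\beta\rangle\langle\beta^{\le m_l}\rangle\kappa_\gamma(\vec n)$, by (E) for $\beta$. It therefore implies $\kappa_\beta(\vec n)$, as does $\kappa_\gamma(\vec n)$. Conversely, let $j\le n_l$ be least such that $\langle\beta^{\le j}\rangle\kappa_\gamma(\vec n)$ holds at $x$. If $j>0$, then $\langle\beta\rangle\langle\beta^{\le j-1}\rangle\kappa_\gamma(\vec n)$ holds at $x$ while $\langle\beta^{\le j-1}\rangle\kappa_\gamma(\vec n)$ does not. So (E) for $\beta$ supplies the required formula. This proves (E′), and letting $n_l$ vary gives (E) for $\beta^*$.

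The claims about $\chi$ and about (T3) follow from (E) for $\gamma=\alpha$. The two loops in $\Delta_{t,a}$ are covered by $\vdash\neg\langle a\rangle\bot$ and $\vdash\top$.

For $q(\vec n)$, climb from $q$ towards the root, as long as $q$ lies in the last set of the current occurrence. Passing from $\gamma_1$ to $\gamma_1;\gamma_2$ uses (E) for $\gamma_2$ and contributes the transitions (T1). Passing from $\beta$ to $\beta^*$ uses (E′) and contributes (T2). The other steps leave the continuation unchanged. The continuation $\varphi$ of the root is reached exactly when $q\in\mathrm{last}(\alpha)$. This proves items 1 and 2.

For item 3, assign a sequence of numbers to $(q,\vec n)$ by following the path from the root to $q$. At a composition write $1$ for going left and $0$ for going right. At a choice write $0$, and at $\beta^*$ write $n_{d(\beta)}$. These sequences have bounded length, and (T1) and (T2) decrease them lexicographically. ∎

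### 3.3 Profiles and good sets

A *node* is a pair $(A,t)$ with $A\subseteq Q_0$ and $t$ a type. Informally, it asks for a point of type $t$ at which the formulas $q(\vec n)$ with $q\in A$ are false for large $\vec n$. A *profile* is a triple $(t,R,t')$ of two types and a table. It records what happens to these false formulas during an execution of a program.

A *chain* from $t_0$ to $t_m$ is a word $w=(t_0,R_1,t_1)\cdots(t_{m-1},R_m,t_m)$ of profiles, with $m\ge0$. A *path* through $w$ is a sequence $q_0,c_1,q_1,\dots,c_m,q_m$ with $(q_{j-1},c_j,q_j)\in R_j$.

The *summary* of the path is $(q_0,\min_jc_j,q_m)$, where $\min\emptyset=2D+1$. Its *cost* is the number of $j$ such that $c_j$ is even and $c_j\le c_i$ for all $i<j$. So the cost counts the decrements of counters that have not yet been reset. Let $w_N$ be the table of summaries of paths of cost at most $N$.

**Definition 3.4 (Profiles of a program).** Let $G$ be a set of nodes. For $A\subseteq Q_0$ put
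$$\Delta_{t,a}^A=\Delta_{t,a}\cup\{(p,c,\mathsf{err})\mid(p,c,q)\in\Delta_{t,a},\ q\in Q_0\setminus A\}.$$
For programs occurring in $\psi$, define
$$\begin{aligned}
P_G(a)&=\{(t,\Delta^A_{t,a},t')\mid t\text{ a type},\ (A,t')\in G\},\\
P_G(\theta?)&=\{(t,I,t)\mid\theta\in t\},\\
P_G(\alpha\cup\beta)&=P_G(\alpha)\cup P_G(\beta),\\
P_G(\alpha;\beta)&=\{(t,RR',t'')\mid(t,R,t')\in P_G(\alpha),\ (t',R',t'')\in P_G(\beta)\}.
\end{aligned}$$
Finally, $(t,R,t')\in P_G(\beta^*)$ iff for every $N$ there is a chain $w$ over $P_G(\beta)$ from $t$ to $t'$ with $w_N\subseteq R$.

By induction, the table of each of these profiles contains $(\mathsf{err},2D+1,\mathsf{err})$.

**Lemma 3.5.** There is $N$ such that $(t,w_N,t')\in P_G(\beta^*)$ for all $t,t'$ and every chain $w$ over $P_G(\beta)$ from $t$ to $t'$.

**Proof.** For each profile $(t,R,t')\notin P_G(\beta^*)$, choose a number $M$ such that no chain $w$ from $t$ to $t'$ has $w_M\subseteq R$. There are finitely many profiles, so some $N$ bounds all these numbers. Since $w_M\subseteq w_N$ for $M\le N$, the profile $(t,w_N,t')$ is none of them. ∎

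**Definition 3.6 (Good set).** A set $G$ of nodes is *good* if every $(A,t)\in G$ satisfies the following conditions.

- **(G1)** No position in $A$ is $t$-final.
- **(G2)** Every $t$-immediate formula belongs to $t$.
- **(G3)** For each $\langle\alpha\rangle\varphi\in t$ there is $(t,R,t')\in P_G(\alpha)$ such that $\varphi\in t'$ and $R$ contains no triple $(p,c,\mathsf{err})$ with $p\in A\cup\{\iota\}$.

Since $P_G(\alpha)$ is monotone in $G$, there is a greatest good set.

### 3.4 From consistency to good sets

Call a node $(A,t)$ *consistent* if there is no $N\in\mathbb N$ with $\vdash t\to\bigvee_{q\in A}q(N,\dots,N)$. In this subsection $G$ is the set of consistent nodes. For a set $S$ of configurations, write $\theta\preceq S$ if $\theta$ provably implies a finite disjunction of members of $S$.

**Lemma 3.7 (Derivability).** For each program $\alpha$ occurring in $\psi$ there is $K\ge1$ with the following property. Let $t$ be a type, $S$ a set of configurations, and $\theta$ a formula, possibly with exponents. If
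$$\theta\wedge t'\preceq R[S]_K\quad\text{for all }(t,R,t')\in P_G(\alpha),$$
then $t\wedge\langle\alpha\rangle\theta\preceq S$.

**Proof.** We use induction on $\alpha$. As there are finitely many profiles, we may assume that $S$ is finite. If a constant $K$ works, so does every larger one. Tests and choice are immediate.

*Atomic actions.* Choose $K_0$ such that $\vdash t'\to\bigvee_{q\in A}q(K_0,\dots,K_0)$ for every inconsistent node $(A,t')$, and put $K=K_0+1$.

Let $S_0$ consist of the members of $S$ whose counters are all at least $K$. Let $S'=\Delta_{t,a}[S_0]$, and let $A$ be the set of positions occurring in $S'$. Then $S'$ contains $(q,K_0,\dots,K_0)$ for each $q\in A$. Also $\Delta^A_{t,a}[S]_K\subseteq S'$, because the additional transitions to $\mathsf{err}$ do not apply to $S_0$.

Consider any type $t'$. If $(A,t')$ is inconsistent, then $t'\preceq S'$. Otherwise the hypothesis gives $\theta\wedge t'\preceq S'$. Hence $\theta\preceq S'$. Distributing $\langle a\rangle$ over the finite disjunction and applying Lemma 3.3(1) gives $t\wedge\langle a\rangle\theta\preceq S$.

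*Composition.* Let $K$ work for $\alpha$ and $\beta$, and assume the hypothesis for $\alpha;\beta$ with $2K$. Fix $(t,R,t')\in P_G(\alpha)$. By (2), we have $\theta\wedge t''\preceq R'[R[S]_K]_K$ for every $(t',R',t'')\in P_G(\beta)$. The induction hypothesis for $\beta$ gives $t'\wedge\langle\beta\rangle\theta\preceq R[S]_K$. Now apply the induction hypothesis for $\alpha$.

*Iteration.* Let $K$ work for $\beta$, take $N$ from Lemma 3.5, and assume the hypothesis for $\beta^*$ with $K'=(N+1)K$. We construct an invariant for counted induction.

Allow $\infty$ as a counter value, with $\infty-K=\infty$. For a set $Y$ of such configurations, define $Y\cdot R$ as follows. Take each $(p,\vec n)\in Y$ whose counters other than $\infty$ are at least $K$, and each $(p,c,q)\in R$. Form $(q,\vec m)$, where $m_i$ is $n_i$, $n_i-K$ or $\infty$ according as $2i<c$, $2i=c$ or $2i>c$. Let $Y(\tau)$ be the result of replacing $\infty$ by $\tau$ in $Y$. Then
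$$(Y\cdot R)(\tau)\subseteq R[Y(\tau+K)]_K.\tag{3}$$

Let $\mathcal Y$ be the set of pairs $(t',\,S\cdot R_1\cdot\ldots\cdot R_m)$, where $R_1,\dots,R_m$ are the tables of a chain over $P_G(\beta)$ from $t$ to $t'$ and the operations are applied from left to right. This set is finite. Indeed, each counter value other than $\infty$ comes from one in $S$ by lowering its constant term.

We claim that for each $(t',Y)\in\mathcal Y$ there is $\tau$ with $\theta\wedge t'\preceq Y(\tau)$. Let $w$ be a chain that produces $(t',Y)$. By Lemma 3.5 and the hypothesis, $\theta\wedge t'\preceq w_N[S]_{K'}$.

A configuration $(q,\vec m)\in w_N[S]_{K'}$ comes from some $(p,\vec n)\in S$ with $\vec n\to_c^{K'}\vec m$, and from a path of cost at most $N$ with summary $(p,c,q)$. Follow this path from $(p,\vec n)$ using the operation $\cdot$. All counters start at $(N+1)K$ or more, and at most $N$ subtractions affect values other than $\infty$. So every step is defined. We reach some $(q,\vec k)\in Y$ with $m_i\le k_i$ for $2i\le c$ and $k_i=\infty$ for $2i>c$. Thus $q(\vec m)$ implies a member of $Y(\tau)$ for large $\tau$. Only finitely many $(q,\vec m)$ are needed, so the claim follows.

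Choose one $\tau_0$ that serves for all pairs in $\mathcal Y$. Take a variable $\mathbf n$ not occurring in $\theta$, $S$ or $\tau_0$, and put
$$\Gamma(\mathbf n)=\bigwedge_{(t',Y)\in\mathcal Y}\Big(t'\to\bigvee Y(\tau_0+K\mathbf n)\Big).$$
The claim gives $\vdash\theta\to\Gamma(0)$. The empty chain gives $\vdash\Gamma(\mathbf n)\to(t\to\bigvee S)$.

For the remaining premiss, let $(t',Y)\in\mathcal Y$ and $\tau=\tau_0+K\mathbf n$. For each $(t',R,t'')\in P_G(\beta)$ we have $(t'',Y\cdot R)\in\mathcal Y$. So (3) gives $\Gamma(\mathbf n)\wedge t''\preceq R[Y(\tau+K)]_K$. By the induction hypothesis, $t'\wedge\langle\beta\rangle\Gamma(\mathbf n)\preceq Y(\tau+K)$. Hence $\vdash\langle\beta\rangle\Gamma(\mathbf n)\to\Gamma(\mathbf n+1)$, and counted induction yields $t\wedge\langle\beta^*\rangle\theta\preceq S$. ∎

**Proposition 3.8.** The set of consistent nodes is good.

**Proof.** Conditions (G1) and (G2) follow from Lemma 3.3(1). Suppose that (G3) fails for a consistent node $(A,t)$ and a formula $\langle\alpha\rangle\varphi\in t$. Take $K$ from Lemma 3.7 and put $S=\{(p,K,\dots,K)\mid p\in A\cup\{\iota\}\}$.

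For each $(t,R,t')\in P_G(\alpha)$, either $\varphi\wedge t'$ is refutable or $R[S]_K$ contains $(\mathsf{err},\vec0)$. In both cases $\varphi\wedge t'\preceq R[S]_K$. Lemma 3.7 gives $t\preceq S$, contradicting consistency. ∎

### 3.5 From good sets to models

Now let $G$ be any good set. All counter values in this subsection lie in $\mathbb N$.

**Definition 3.9 (The model of a good set).** A point is a pair $(S,t)$, where $S$ is a finite set of configurations that contains $(\iota,\vec0)$ and has all its states in $A\cup\{\iota\}$ for some $(A,t)\in G$. A letter holds at $(S,t)$ iff it belongs to $t$. We put $(S,t)\in\langle a\rangle U$ iff every finite $F\subseteq\Delta_{t,a}[S]$ satisfies $F\subseteq S'$ for some $(S',t')\in U$.

Taking $F=\emptyset$ shows that this model is strict. If $F_1$ witnesses failure for $U_1$ and $F_2$ for $U_2$, then $F_1\cup F_2$ witnesses failure for $U_1\cup U_2$. So it is a filter model.

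Write $U(Y,t')$ for the set of points $(S',t')$ with $S'\subseteq Y$. Call $Y$ *safe* if it contains no configuration with state $\mathsf{err}$.

**Lemma 3.10 (Existence lemma).** Suppose that each test of $\alpha$ holds at exactly those points whose type contains it. If $(t,R,t')\in P_G(\alpha)$, $(S,t)$ is a point and $R[S]$ is safe, then $(S,t)\in\langle\alpha\rangle U(R[S],t')$.

**Proof.** We use induction on $\alpha$. Tests and choice are immediate.

Let $\alpha=a$ and $R=\Delta^A_{t,a}$. Safety implies that all states in $\Delta_{t,a}[S]$ lie in $A\cup\{\iota\}$. So for each finite $F\subseteq\Delta_{t,a}[S]$, the pair $(F\cup\{(\iota,\vec0)\},t')$ is a point in $U(R[S],t')$.

For a composition with table $RR'$, we have $R'[R[S]]\subseteq(RR')[S]$ by (2). As $R'$ contains the loop at $\mathsf{err}$, the set $R[S]$ is safe too. Apply the two induction hypotheses in turn.

For $\alpha=\beta^*$, let $N$ bound the sum of the counters of each member of $S$. Choose a chain $w$ over $P_G(\beta)$ from $t$ to $t'$ with $w_N\subseteq R$. Let its tables be $R_1,\dots,R_m$ and its types $t_0,\dots,t_m$. Put $S_0=S$ and $S_j=R_j[S_{j-1}]$.

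Each member of $S_m$ is reached along a path through $w$. A step that contributes to the cost decreases a counter that has not been reset, and hence has never increased. So the path has cost at most $N$, and $S_m\subseteq R[S]$. In particular, every $S_j$ is safe. The induction hypothesis gives $U(S_{j-1},t_{j-1})\subseteq\langle\beta\rangle U(S_j,t_j)$. Therefore $(S,t)\in\langle\beta\rangle^mU(R[S],t')$. ∎

**Lemma 3.11 (Truth lemma).** A formula $\chi\in\Phi$ holds at $(S,t)$ iff $\chi\in t$.

**Proof.** We use induction on $\chi$. Only the case $\chi=\langle\alpha\rangle\varphi$ needs an argument. If $\chi\in t$, then $\chi$ holds by (G3) and Lemma 3.10.

For the converse, call a configuration $s$ *bad* if its state is a position of $\chi$ and it holds at some point $(S,t)$ with $s\in S$. In that situation, (G1) and Lemma 3.3(2) give $s'\in\Delta_{t,a}[\{s\}]$ such that $\langle a\rangle s'$ holds at $(S,t)$. Taking $F=\{s'\}$ in Definition 3.9 shows that $s'$ is bad. By Lemma 3.3(3), there are no bad configurations.

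Now suppose that $\chi\notin t$ holds at $(S,t)$. By (G2) and Lemma 3.3(2), some $\langle a_r\rangle r(\vec m)$ with $r\in\mathrm{first}(\alpha)$ holds there. By (T3), $(r,\vec m)\in\Delta_{t,a_r}[S]$. Hence $(r,\vec m)$ is bad, a contradiction. ∎

### 3.6 Completeness and complexity

A *distance automaton* is a nondeterministic finite automaton whose transitions have cost $0$ or $1$. It is *limited* if there is a common bound on the costs of the cheapest accepting runs of all accepted words. Limitedness is decidable [11]. We use the stronger result of Leung [18] (see also Simon [23]) that it is decidable in time $2^{O(s^2)}$ times a polynomial in the alphabet size, where $s$ is the number of states.

**Theorem 3.12.** A formula without exponents belongs to $\mathrm{Log}(\mathcal F)$ iff it is derivable in $\mathcal L_{\mathcal F}$. Moreover, $\mathrm{Log}(\mathcal F)$ is in ExpTime.

**Proof.** If $\psi$ is consistent, it belongs to a consistent type $t$. By Proposition 3.8, the node $(\emptyset,t)$ lies in a good set. If $\psi\in t$ for some node $(A,t)$ of a good set, then $\psi$ holds at $(\{(\iota,\vec0)\},t)$ by Lemma 3.11. Finally, satisfiable formulas are consistent by soundness. So the three conditions are equivalent, which proves completeness.

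For the algorithm, compute the greatest good set by repeatedly deleting nodes that violate (G1)–(G3), as in Pratt's procedure for PDL [21]. The numbers of nodes and profiles are at most exponential in a polynomial of the length of $\psi$. It remains to decide, given $P_G(\beta)$, whether a profile $(t,R,t')$ belongs to $P_G(\beta^*)$.

We build a distance automaton over the alphabet $P_G(\beta)$ with two components.

- The first guesses a path, stores its current summary and charges its cost. It accepts if the summary lies outside $R$.
- The second accepts, at cost $0$, the words that are not chains from $t$ to $t'$. It guesses a formula of $\Phi$ on which two types that should be equal disagree, and stores one truth value.

The automaton has polynomially many states. By Definition 3.4, $(t,R,t')\notin P_G(\beta^*)$ iff the automaton accepts every word and is limited. Both properties can be checked in exponential time. ∎

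## 4 Non-Additive Monads

### 4.1 Simulating a counter machine

A *machine* has $k\ge1$ counters, finitely many control states, a halting state $h$, and rules $\rho=(p,p',o_1,\dots,o_k)$ with $p\ne p'$ and $p\neq h$. The rule moves from state $p$ to state $p'$, and the operation $o_i$ acts on counter $i$ in one of five ways:
$$\mathsf{keep}\colon n\mapsto n,\quad\mathsf{inc}\colon n\mapsto n+1,\quad\mathsf{dec}\colon n+1\mapsto n,\quad\mathsf{zero}\colon0\mapsto0,\quad\mathsf{guess}\colon0\mapsto\text{any number}.$$
We require that exactly one rule applies to each machine configuration $\sigma$ whose state is not $h$. The *parameters* of this application are the numbers $n$ displayed above, and $0$ for $\mathsf{zero}$ and $\mathsf{guess}$.

These machines can simulate Minsky programs with an instruction for guessing a number. If $\sigma$ has no infinite run, its rank is $\mathrm{rk}(\sigma)=\sup\{\mathrm{rk}(\sigma')+1\mid\sigma'\text{ a successor of }\sigma\}$.

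The key device is a program that chooses $k$ iteration counts before its first step. Given a formula $\theta$ and programs $P,C_1,D_1,\dots,C_k,D_k$, put
$$L_0=P,\qquad B_i=(\theta?;L_{i-1})\cup C_i,\qquad L_i=B_i^*;D_i,$$
and write $\mathrm{Nest}(\theta,P,\vec C,\vec D)$ for $L_k$.

**Lemma 4.1.** In any neighbourhood model on $X$:

1. $\theta\cap\langle P\,C_1^{n_1}D_1\cdots C_k^{n_k}D_k\rangle U\subseteq\langle L_k\rangle U$ for all $\vec n$.
2. If $x\in\langle L_k\rangle U$ and $x\notin\langle C_i\rangle X\cup\langle D_i\rangle X$ for all $i$, then $x\in\langle P\,B_1^{n_1}D_1\cdots B_k^{n_k}D_k\rangle U$ for some $\vec n$.

**Proof.** Both parts are proved by induction on $k$. For item 1, iterate $B_k$ exactly $n_k+1$ times, using its first alternative once and then $C_k$. For item 2, let $x\in\langle B_k^nD_k\rangle U$. The assumption excludes $n=0$, and it excludes $C_k$ in the first round. So $x\in\langle L_{k-1}\rangle\langle B_k^{n-1}D_k\rangle U$. ∎

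We use atomic actions $c$ and $g$, two actions $a_p,e_p$ for each control state $p$, and the program $\mathsf{win}$. For $u\in\{a_p,e_p\}$, let $\bar u$ be the other of the two actions, and put
$$\tilde u=u\cup(\langle g\rangle\top?;\mathsf{win}),\qquad\check u=\tilde u\cup(\langle\bar u\rangle\top?;\mathsf{win}).$$
Thus $\check u$ either reads $u$ or wins by detecting a mismatch. We apply the tilde to words letter by letter. For $\sigma=(p,m_1,\dots,m_k)$ define
$$\begin{aligned}
w_\sigma&=a_p^{m_1}e_p\cdots a_p^{m_k}e_p,&[\sigma]&=\langle c\rangle\langle\tilde w_\sigma\rangle\top,\\
P_p&=g;(a_p^*;e_p)^k;c,&\mathsf{at}_p&=\langle c\rangle\langle\tilde a_p\cup\tilde e_p\rangle\top,
\end{aligned}$$
and
$$\mathsf{next}_p=\neg\langle a_p\cup e_p\rangle\top\wedge\big\langle\mathrm{Nest}\big(\langle g\rangle\top,\,P_p,\,(a_p,\dots,a_p),\,(e_p,\dots,e_p)\big)\big\rangle\top.$$
In this instance of Nest we have $\langle B_i\rangle U\subseteq\langle\tilde a_p\rangle U$. So Lemma 4.1(2) gives
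$$\mathsf{next}_p\subseteq\bigcup_{\sigma\text{ with state }p}\langle P_p\rangle\langle\tilde w_\sigma\rangle\top.\tag{4}$$

For a rule $\rho$ from $p$ to $p'$, abbreviate $a_p,e_p,a_{p'},e_{p'}$ to $a,e,a',e'$. Define programs by the following table.

| $o_i$ | $C_i$ | $O_i$ | $O_i'$ |
|---|---|---|---|
| keep | $\tilde a\cup\check a'$ | $\tilde e$ | $\check e'$ |
| inc | $\tilde a\cup\check a'$ | $\tilde e$ | $\check a';\check e'$ |
| dec | $\tilde a\cup\check a'$ | $\tilde a;\tilde e$ | $\check e'$ |
| zero | $\bot?$ | $\tilde e$ | $\check e'$ |
| guess | $\bot?$ | $\tilde e$ | $(\tilde a')^*;\tilde e'$ |

Put $D_i=O_i\cup O'_i$ for $i<k$, and $D_k=(O_k;\mathsf{win})\cup O'_k$. Finally, let
$$\pi_\rho=\mathsf{at}_p?;\mathrm{Nest}\big(\langle c\rangle\top,\ c;((\neg\mathsf{next}_{p'})?\cup g\cup P_{p'}),\ \vec C,\vec D\big),\qquad\pi=(\mathsf{at}_h?;\mathsf{win})\cup\bigcup_\rho\pi_\rho.$$

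The program $\pi_\rho$ first chooses the parameters. Its three alternatives then check them against the old configuration, use them up and continue, or expose an incorrect new configuration.

**Lemma 4.2 (Simulation).** In any neighbourhood model, if $[\sigma']\subseteq Z$ for all successors $\sigma'$ of $\sigma$, then $[\sigma]\subseteq\langle\pi\rangle Z$.

**Proof.** Let $\sigma$ have state $p$. Then $[\sigma]\subseteq\mathsf{at}_p$, which settles the case $p=h$. Otherwise let $\rho$ be the rule that applies, with parameters $\vec n$. Put $H=\langle C_1^{n_1}D_1\cdots C_k^{n_k}D_k\rangle Z$. By Lemma 4.1(1) and monotonicity of $\langle c\rangle$, it suffices to prove
$$\langle\tilde w_\sigma\rangle\top\subseteq(\neg\mathsf{next}_{p'}\cap H)\cup\langle g\rangle H\cup\langle P_{p'}\rangle H.\tag{5}$$
Choosing the alternatives $\tilde a$ and $O_i$, and the final $\mathsf{win}$, shows that $\langle\tilde w_\sigma\rangle\top\subseteq H$. This covers the points outside $\mathsf{next}_{p'}$.

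Let $E_i=(\check a')^{n_i};O_i'$, so that $\langle E_1\cdots E_k\rangle Z\subseteq H$. If the rule permits $m$ as the new value of counter $i$, then
$$\langle(\tilde a')^m\tilde e'\rangle U\subseteq\langle E_i\rangle U.$$
If it does not, then $\langle(\tilde a')^m\tilde e'\rangle U\subseteq\langle E_i\rangle V$ for *all* $U$ and $V$. To see this, go to the first mismatch and use $\langle\tilde u\rangle U'\subseteq\langle\check v\rangle V'$ for $v=\bar u$, which holds for all $U'$ and $V'$. There are two consequences:

- (i) $\langle((a')^*e')^k\rangle Z\subseteq H$, since $\langle(a')^*e'\rangle U\subseteq\langle E_i\rangle U$ for all $i$ and $U$.
- (ii) $\langle\tilde w_{\sigma'}\rangle\top\subseteq H$ whenever $\sigma'$ has state $p'$ and is not a successor of $\sigma$.

Now let $x\in\mathsf{next}_{p'}$. By (4), there is $\sigma'$ with state $p'$ such that
$$x\in\langle P_{p'}\rangle\langle\tilde w_{\sigma'}\rangle\top=\langle g\rangle\langle((a')^*e')^k\rangle[\sigma'].$$
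If $\sigma'$ is a successor of $\sigma$, then $x\in\langle g\rangle H$ by (i). Otherwise $x\in\langle P_{p'}\rangle H$ by (ii). This proves (5). ∎

**Lemma 4.3 (Countermodel).** If $\sigma_0$ has an infinite run, there is a model in which $[\sigma_0]\ne\emptyset$ and $\langle\pi\rangle\emptyset=\emptyset$. Each of its families is empty or consists of the supersets of a set with one or two elements.

**Proof.** Let $\sigma_0,\sigma_1,\dots$ be the run. Take points $x_j,y_j,y'_j$ for $j\in\mathbb N$. The $c$-family of $x_j$ consists of the supersets of $\{y_j,y'_j\}$.

From each of $y_j$ and $y'_j$, add a fresh path that spells $w_{\sigma_j}$ and ends in a dead end. From $y_j$, add a further path that spells $g\,w_{\sigma_{j+1}}$ and ends in $x_{j+1}$. An edge of a path gives its source the family of all sets containing its target. All other families are empty.

Clearly $x_0\in[\sigma_0]$. The formula $\langle g\rangle\top$ holds only at the points $y_j$. The formula $\mathsf{at}_p$ holds exactly at those $x_j$ for which $\sigma_j$ has state $p$.

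Suppose that $\langle\pi\rangle\emptyset\ne\emptyset$. No $\sigma_j$ is halting. So some $x_j$ lies in $\langle\pi_\rho\rangle\emptyset$, where $\rho$ leads from the state $p$ of $\sigma_j$ to some $p'$. The only action available at $x_j$ is $c$. By Lemma 4.1(2), there is $\vec n$ such that both $y_j$ and $y'_j$ lie in
$$(\neg\mathsf{next}_{p'}\cap H)\cup\langle g\rangle H\cup\langle P_{p'}\rangle H,\qquad\text{where }H=\langle B_1^{n_1}D_1\cdots B_k^{n_k}D_k\rangle\emptyset.$$

Since $y'_j$ has no $g$-edge, $y'_j\in H$. On the path from $y'_j$ only $a$ and $e$ are available. There $B_i$ acts as $a$, or as $\bot?$ for $\mathsf{zero}$ and $\mathsf{guess}$, and $D_i$ can only use $O_i$. Hence $\rho$ applies to $\sigma_j$ with parameters $\vec n$. It follows that $\sigma_{j+1}$ is obtained by $\rho$.

By Lemma 4.1(1), $y_j\in\mathsf{next}_{p'}$. So $y_j\in\langle g\rangle H\cup\langle P_{p'}\rangle H$, and $H$ contains the $g$-successor of $y_j$ or the point $y'_{j+1}$.

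From either point, a path spells $w_{\sigma_{j+1}}$, and no other edge leaves this path before its end. Along it only the primed alternatives are available. As $\sigma_{j+1}$ is a successor of $\sigma_j$, each $\check u$ is evaluated at a point whose only edge is $u$, so no mismatch is found. The programs therefore read the whole path, and its end point belongs to $\emptyset$. This is a contradiction. ∎

**Proposition 4.4.** From a machine, a configuration $\sigma$ and a number $j\ge1$, one can compute a formula $\Psi$ without $\mathsf{win}$ such that:

1. If $\sigma$ has no infinite run and $\mathrm{rk}(\sigma)<\omega^j$, then $\Psi$ is valid in all neighbourhood models.
2. If $\sigma$ has no infinite run, then $\Psi$ is valid in all continuous models.
3. If $\sigma$ has an infinite run, then $\Psi\notin\mathrm{Log}(T)$ for every non-additive $T$.

**Proof.** Put $\pi_0=\top?\cup\pi$ and $\pi_{i+1}=\pi_i^*$, and let $\Psi=([\sigma]\to\langle\pi_j\rangle\bot)^\circ$.

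In any model, let $F(Z)=Z\cup\langle\pi\rangle Z$, with transfinite iterates $F^\delta$. Induction on $i$ gives $\langle\pi_i\rangle=F^{\omega^i}$. If $\sigma$ has no infinite run, then Lemma 4.2 and induction on the rank give $[\sigma]\subseteq F^{\mathrm{rk}(\sigma)+1}(\emptyset)$. In a continuous model, $F^\omega(\emptyset)$ is already a fixpoint of $F$. Items 1 and 2 follow by Lemma 2.9.

For item 3, the model $\mathfrak N$ of Lemma 4.3 refutes $[\sigma]\to\langle\pi_j\rangle\bot$. So $\mathfrak N^+$ refutes $\Psi$, and it is a $T$-model by Lemma 2.5(2). ∎

### 4.2 Lower bounds

We code ordinals below $\omega^\omega$ by Cantor normal forms. As in [22], let $\emptyset^{(0)}=\emptyset$, let $\emptyset^{(\delta+1)}$ be the Turing jump of $\emptyset^{(\delta)}$, and let
$$\emptyset^{(\delta)}=\{(\varepsilon,n)\mid\varepsilon<\delta,\ n\in\emptyset^{(\varepsilon)}\}$$
for limit ordinals $\delta\le\omega^\omega$. We use effective transfinite recursion as in [2].

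**Proposition 4.5.** If $T$ is not additive, then $\emptyset^{(\omega^\omega)}\le_m\mathrm{Log}(T)$. If $T$ is also continuous, then $\mathrm{Log}(T)$ is $\Pi^1_1$-hard.

**Proof.** Given a computable tree, consider a machine that stores a node, initially the root. It repeatedly guesses a number and checks deterministically whether this number codes a child of the stored node. If so, it moves to that child, and otherwise it halts.

The machine has an infinite run iff the tree has an infinite path. Well-foundedness of computable trees is $\Pi^1_1$-complete, so Proposition 4.4(2,3) gives the second claim.

If the tree is well-founded, induction shows that the configuration about to guess at a node of rank $\varepsilon$ has rank at most $\omega(\varepsilon+1)$. So a tree of rank $\varepsilon$ yields an initial configuration of rank below $\omega(\varepsilon+2)$.

For the first claim we use a standard construction of trees. The statements $n\in\emptyset^{(\delta)}$ and $n\notin\emptyset^{(\delta)}$ are uniformly expressed by computable infinitary combinations of *true* and *false*, of height at most $2\delta$. Indeed, each jump adds a disjunction over convergent oracle computations and a conjunction checking their oracle answers, or the dual of this. We pad all disjunctions and conjunctions to be indexed by $\mathbb N$.

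Assign a computable tree to each such combination as follows.

- For *true* take an infinite path, and for *false* a single node.
- For $\bigvee_i\Theta_i$, attach the trees of the $\Theta_i$ to a new root.
- For $\bigwedge_i\Theta_i$, the nodes at level $m$ are the tuples $(u_0,\dots,u_{m-1})$ with $u_i$ at level $m-i$ in the tree of $\Theta_i$. They are ordered componentwise.

The tree has an infinite path iff the combination is true. If the combination is false and has height $\varepsilon$, the tree has rank below $\omega(\varepsilon+1)$. This follows by induction, since the rank for $\bigwedge_i\Theta_i$ exceeds the rank for a false $\Theta_i$ by at most $i$.

Apply this to the statement $n\notin\emptyset^{(\delta)}$, and compute $j$ with $\omega(\omega(2\delta+1)+2)\le\omega^j$. If $n\in\emptyset^{(\delta)}$, the resulting machine has initial rank below $\omega^j$. Otherwise it has an infinite run. Proposition 4.4(1,3) gives the reduction. ∎

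### 4.3 The upper bound

**Proposition 4.6.** The logic of all neighbourhood models and the logic of all strict neighbourhood models are both many-one reducible to $\emptyset^{(\omega^\omega)}$.

**Proof.** Define an ordinal depth below $\omega^\omega$. Letters and $\bot$ have depth $0$. Negation and tests preserve depth, and $\wedge$ and $\cup$ take the maximum. The remaining clauses are
$$|\langle\alpha\rangle\varphi|=|\varphi|+|\alpha|,\qquad|a|=1,\qquad|\alpha;\beta|=|\beta|+|\alpha|,\qquad|\alpha^*|=|\alpha|\cdot\omega.$$
No subformula has greater depth than the whole formula.

Fix $\psi$, and use types and nullability as in Section 3.2. Following Antimirov [1], define sets of derivatives by
$$\begin{aligned}
\partial_t(a)&=\{(a,\top?)\},\qquad\partial_t(\theta?)=\emptyset,\qquad\partial_t(\alpha\cup\beta)=\partial_t\alpha\cup\partial_t\beta,\\
\partial_t(\alpha;\beta)&=\{(a,\alpha';\beta)\mid(a,\alpha')\in\partial_t\alpha\}\cup(\partial_t\beta\text{ if }\alpha\text{ is nullable}),\\
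\partial_t(\alpha^*)&=\{(a,\alpha';\alpha^n)\mid(a,\alpha')\in\partial_t\alpha,\ n\in\mathbb N\}.
\end{aligned}$$
Induction gives $|\alpha'|<|\alpha|$ for $(a,\alpha')\in\partial_t\alpha$.

Suppose that the tests of $\alpha$ have the truth values given by $t$ at a point $x$. Then $x\in\langle\alpha\rangle U$ iff either $\alpha$ is nullable and $x\in U$, or $x\in\langle a\rangle\langle\alpha'\rangle U$ for some $(a,\alpha')\in\partial_t\alpha$. This is proved by induction on $\alpha$. For a star, consider the least number of iterations that succeeds.

For $\chi=\langle\alpha\rangle\varphi\in\Phi$, put $E_t(\chi)=\{(a,\langle\alpha'\rangle\varphi)\mid(a,\alpha')\in\partial_t\alpha\}$. We claim that $\psi$ is satisfiable iff some type $t\ni\psi$ satisfies (G2) and the following condition:

> For each modal $\chi\in t$ that is not $t$-immediate, there is $(a,\theta)\in E_t(\chi)$ such that $\theta\wedge\neg\theta'$ is satisfiable for all modal $\chi'\in\Phi\setminus t$ and all $(a,\theta')\in E_t(\chi')$. In the strict case, $\theta$ itself must also be satisfiable.

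Necessity follows from the expansion above and monotonicity. For sufficiency, take a disjoint union of models of all the required formulas, and add a point $x$ with the letters of $t$. Let the $a$-family of $x$ be generated by the old truth sets of the formulas $\theta$ in the chosen pairs $(a,\theta)$. These sets are nonempty in the strict case. Truth at the old points is unchanged. By the expansion and induction on $\Phi$, the point $x$ has type $t$.

All formulas $\theta$ and $\theta\wedge\neg\theta'$ in the condition have depth below $|\psi|$. Hence satisfiability at depth at most $\delta$ is $\Sigma^0_2$ relative to satisfiability at depth below $\delta$, uniformly in $\delta$. By effective transfinite recursion, it reduces uniformly to $\emptyset^{(2\delta+2)}$. Validity at depth at most $\delta$ therefore reduces uniformly to $\emptyset^{(2\delta+3)}$, and $2\delta+3<\omega^\omega$. ∎

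## 5 The Dichotomy

**Theorem 5.1.** Let $T$ be a dynamic monad, and consider the language with composition, choice, tests and Kleisli iteration.

1. If $T$ is additive, then $\mathrm{Log}(T)$ is ExpTime-complete. More precisely, let $L$ be PDL if $T$ is continuous, and $\mathrm{Log}(\mathcal F)$ otherwise. Then $\mathrm{Log}(T)=L$ if $T$ is strict, and $\mathrm{Log}(T)=\{\varphi\mid\varphi^\circ\in L\}$ otherwise.
2. If $T$ is neither additive nor continuous, then $\mathrm{Log}(T)$ is many-one equivalent to $\emptyset^{(\omega^\omega)}$.
3. If $T$ is continuous but not additive, then $\mathrm{Log}(T)$ is $\Pi^1_1$-hard.

In particular, $\mathrm{Log}(T)$ is recursively axiomatisable iff it is decidable iff $T$ is additive.

**Proof.** Items 2 and 3 follow from Propositions 2.6, 4.5 and 4.6. The description of $\mathrm{Log}(T)$ for strict additive $T$ follows from Propositions 2.6 and 2.7.

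Let $T$ be additive but not strict. If $T$ is not continuous, then $\mathrm{Log}(T)$ is the logic of all additive models, and Lemma 2.9 applies. Suppose that $T$ is continuous. For a $T$-model $\mathfrak N$, the model $\mathfrak N^+$ is strict, additive and continuous, so it validates PDL. For a Kripke model $\mathfrak M$, the model $\mathfrak M^-$ is a $T$-model by Lemma 2.5(1). Again Lemma 2.9 gives the description.

The translation has linear size, so membership in ExpTime follows from [21] and Theorem 3.12.

For hardness, we use the following ExpTime-hard problem [4, 24]: given formulas $\varphi,\psi$ of the basic modal language with modality $\langle a\rangle$, is there a Kripke model in which $\varphi$ holds somewhere and $\psi$ everywhere? If there is, then
$$\varphi\wedge\neg\langle a^*\rangle(\neg\psi\vee\langle a\rangle\bot)$$
is satisfiable in a $T$-model.

Conversely, suppose that this formula holds at a point of an additive model. Interpret a fresh letter $d$ as $\langle a\rangle\emptyset$. The operator $\Diamond U=\langle a\rangle U\setminus d$ is normal, and $\langle a\rangle U=\Diamond U\cup d$. Rewrite $\varphi$ and $\psi$ accordingly as $\varphi'$ and $\psi'$. The set
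$$\{\varphi'\}\cup\{\neg\Diamond^n(\neg\psi'\vee d)\mid n\in\mathbb N\}$$
holds at the given point, so it is consistent in the modal logic **K**. By strong completeness, it holds at the root of a point-generated Kripke model. In that model $d$ is false everywhere, $\psi$ is true everywhere, and $\varphi$ is true at the root. ∎

**Corollary 5.2.**

1. The logic of the filter monad is ExpTime-complete, is properly contained in PDL, lacks the finite model property, and is axiomatised by $\mathcal L_{\mathcal F}$.
2. The logic of the monotone neighbourhood monad is many-one equivalent to $\emptyset^{(\omega^\omega)}$. It remains non-axiomatisable when further program operations, such as demonic choice or dual, are added.
3. Over filter neighbourhood models, the logic of common belief, read as the conjunction of all finite levels of mutual belief, is decidable in exponential time.

**Proof.** For item 1, use Remark 2.8 and the fact that finite filter models are Kripke models. For item 2, a lower bound for a sublanguage applies to the whole language. For item 3, let $\beta$ be the union of the agents' actions. Common belief in $\varphi$ is then expressed by $\neg\langle\beta^*;\beta\rangle\neg\varphi$. ∎

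## 6 Conclusion

For dynamic monads and the regular program operations, the axiomatisability of Kleisli iteration depends on a single one-step law, $\Diamond(p\vee q)\leftrightarrow\Diamond p\vee\Diamond q$. Among strict monads, the filter monad gives the only axiomatisable logic other than PDL.

Two questions are left open by our proofs. The calculus $\mathcal L_{\mathcal F}$ uses exponents inside derivations, and we do not know whether finitely many schemes and rules in the original language suffice. For continuous non-additive monads we have shown only a lower bound, and we have not determined how many different logics occur.

Our results concern the iteration of [6] and do not bear on the completeness of Game Logic with least fixpoint iteration. They do show that a coalgebraic completeness theory covering games must use a different definition of iteration. For many-valued dynamic logics [8], it would be interesting to know whether preservation of finite joins marks the same boundary.

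## References

[1] V. Antimirov (1996): Partial derivatives of regular expressions and finite automaton constructions. *Theoretical Computer Science* 155.

[2] C. J. Ash & J. Knight (2000): *Computable Structures and the Hyperarithmetical Hierarchy*. Elsevier.

[3] J. Barwise (1988): Three views of common knowledge. In: *TARK 1988*.

[4] M. J. Fischer & R. E. Ladner (1979): Propositional dynamic logic of regular programs. *J. Computer and System Sciences* 18.

[5] V. M. Glushkov (1961): The abstract theory of automata. *Russian Mathematical Surveys* 16.

[6] H. H. Hansen & C. Kupke (2015): Weak completeness of coalgebraic dynamic logics. In: *FICS 2015*. arXiv:1509.03017.

[7] H. H. Hansen, C. Kupke & R. A. Leal (2014): Strong completeness for iteration-free coalgebraic dynamic logics. In: *TCS 2014*, LNCS 8705.

[8] H. H. Hansen & W. Poiger (2025): Many-valued coalgebraic dynamic logics: Safety and strong completeness via reducibility. arXiv:2512.22851.

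[9] D. Harel, D. Kozen & J. Tiuryn (2000): *Dynamic Logic*. MIT Press.

[10] D. Harel, A. Pnueli & J. Stavi (1983): Propositional dynamic logic of nonregular programs. *J. Computer and System Sciences* 26.

[11] K. Hashiguchi (1982): Limitedness theorem on finite automata with distance functions. *J. Computer and System Sciences* 24.

[12] A. Heifetz (1999): Iterative and fixed point common belief. *J. Philosophical Logic* 28.

[13] P. Jančar & J. Srba (2008): Undecidability of bisimilarity by defender's forcing. *J. ACM* 55.

[14] M. Kaneko, T. Nagashima, N.-Y. Suzuki & Y. Tanaka (2002): A map of common knowledge logics. *Studia Logica* 71.

[15] J. Kołodziejski & B. Klin (2022): Countdown μ-calculus. In: *MFCS 2022*. arXiv:2208.00536.

[16] D. Kozen & R. Parikh (1981): An elementary proof of the completeness of PDL. *Theoretical Computer Science* 14.

[17] S. L. Kuznetsov & S. O. Speranski (2023): Infinitary action logic with multiplexing. *Studia Logica* 111.

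[18] H. Leung (1991): Limitedness theorem on finite automata with distance functions: an algebraic proof. *Theoretical Computer Science* 81.

[19] R. Parikh (1985): The logic of games and its applications. In: *Topics in the Theory of Computation*. Elsevier.

[20] A. Platzer (2015): Differential game logic. *ACM Trans. Computational Logic* 17. arXiv:1408.1980.

[21] V. R. Pratt (1979): Models of program logics. In: *FOCS 1979*.

[22] T. Pshenitsyn (2023): Hyperarithmetical complexity of infinitary action logic with multiplexing. arXiv:2312.04091.

[23] I. Simon (1994): On semigroups of matrices over the tropical semiring. *RAIRO Theoretical Informatics and Applications* 28.

[24] E. Spaan (1993): *Complexity of Modal Logics*. PhD thesis, University of Amsterdam.

[25] Y. Tanaka (2025): Neighborhood and algebraic models for predicate modal logics with ω-rules. arXiv:2511.10966.
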